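# THE MORSE INDEX BOUNDS THE RANK DEFICIENCY IN SPARSE NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine the rank of the solutions of sparse Nonnegative Matrix Factorization (NMF) for almost every data matrix. At every critical point $(X,Y)$, we prove that

$$\operatorname{rank}_+(XY)-\operatorname{rank}(XY)\le \operatorname{ind}(X,Y),$$

where $\operatorname{ind}$ counts the negative eigenvalues of the Hessian on the identified manifold. Each value of the index occurs with equality on an open set of data. At every local minimizer, rank and nonnegative rank therefore coincide, and both can be computed from the supports of the factors by a maximum flow. It follows that optimal NMF factors have full rank for almost all data, a property that convergence analyses usually assume. The inequality covers $\ell_0$ and $\ell_1$ penalties and constraints, with the least squares or Kullback–Leibler loss. It fails when both factors carry a ridge penalty.

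***Index Terms*—** Sparse NMF, Nonnegative rank, Manifold identification, Morse index

## 1. INTRODUCTION

NMF describes data as a sum of a few nonnegative parts. It is used in image analysis [1], sparse coding [2] and the estimation of mixture models [3]. For $A\in\mathbb R_+^{n\times m}$, the standard problem is

$$\min_{X\in\mathbb R_+^{n\times r},\ Y\in\mathbb R_+^{r\times m}}\ \ell(A,XY),\tag{1}$$

most often with $\ell(A,B)=\frac12\|A-B\|_F^2$.

Analyses of alternating methods for (1) often assume that both factors have rank $r$ [4, 5]. A recent example is the work of Bai, Chen and Ma [6]. They accelerate Proximal Alternating Linearized Minimization (PALM) [7] by Newton steps on the manifold of factors with a given support. Their global analysis assumes full rank, and their local analysis assumes that $r$ is the nonnegative rank of an exactly fitted matrix. Together, these assumptions force the rank and the nonnegative rank of the product to agree. In general the two ranks differ [8], and deciding whether they agree is NP-hard [9]. This suggests a question: *what is the rank of the matrix that NMF returns, and does the identified manifold determine it?*

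Without constraints, every local minimizer of the least squares problem gives a truncated SVD, so the answer is $\min(r,\operatorname{rank}A)$ [10, 11]. The descent directions used to prove this do not respect zero patterns, and problems with fixed supports can have spurious local minima [12].

With nonnegativity, the closest results are those of Qi, Comon and Lim [13]. They show that the best approximation is unique for almost every $A$, and that its *nonnegative* rank is $r$ when $\operatorname{rank}_+A>r$. Since the two ranks agree for matrices of rank at most two [8], this gives full rank for $r\le3$. In [14], they prove equality of the ranks for a general tensor of small nonnegative rank. A best approximation, however, need not be a general point of the model. Kubjas, Robeva and Sturmfels found the maximum likelihood estimate on the boundary of the model in up to 96% of their random trials [3, Table 1]. A dimension count therefore does not exclude rank-deficient solutions.

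This paper answers the question for every $r$ and every local minimizer, with or without sparsity. For almost all data, the rank of each submatrix of $XY$ is a number of disjoint paths in the support graph. At a saddle point, it falls short of this number by at most the Morse index. To the best of our knowledge, even the consequence that global minimizers of (1) have full rank is new for $r\ge4$. The path formula for factors with *generic entries* is classical [15], and treating data and critical points as one family is standard, as in [16]. The new step is to show that each independent relation among the entries of one factor produces a direction of negative curvature.

**Notation.** We write $x_s$ for column $s$ of $X$, $y_s$ for row $s$ of $Y$, $Z=(X,Y)$ and $B=XY$. The submatrix with rows $P$ and columns $Q$ is $B[P,Q]$, and $[n]=\{1,\dots,n\}$. The nonnegative rank $\operatorname{rank}_+B$ is the least number of nonnegative rank-one matrices with sum $B$. Adjoints $J^*$ refer to the trace inner product. We use $\dagger$ for the pseudoinverse, $\|\cdot\|_*$ for the nuclear norm and $\delta$ for indicator functions.

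## 2. MODEL AND RANK TEST

We consider the objective

$$F(X,Y)=\ell(A,XY)+R_1(X)+R_2(Y)+\frac\eta2\|Y\|_F^2,\qquad\eta\ge0.\tag{2}$$

Here $R_1(X)=\sum_s[\delta_{\mathbb R^n_+}(x_s)+\rho_s(x_s)]$, and each $\rho_s(x)$ is one of

$$\delta_{\{\|x\|_0\le\alpha_s\}},\qquad\lambda_s\|x\|_0,\qquad\delta_{\{\|x\|_1\le\tau_s\}},\qquad\lambda_s\|x\|_1,$$

with $\lambda_s\ge0$ and $\tau_s>0$. The term $R_2$ acts in the same way on the rows of $Y$, with its own choices. The models of [6] are the case of least squares with $\eta=0$.

For a feasible $Z$, the *identified manifold* $\mathcal M_Z$ consists of the feasible points with the same supports and the same active $\ell_1$ constraints as $Z$. It is an open subset of an affine space, and $R_1+R_2$ is affine on it.

The *support graph* has a vertex for each row $i$, component $s$ and column $j$. It has an arc $i\to s$ if $X_{is}\neq0$, and an arc $s\to j$ if $Y_{sj}\ne0$. Let $\nu(P,Q)$ be the largest number of vertex-disjoint paths $i\to s\to j$ with $i\in P$ and $j\in Q$, and put $\nu=\nu([n],[m])$. By Menger's theorem [17, Theorem 9.1], $\nu(P,Q)$ is also the least number of vertices meeting all such paths.

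**Algorithm 1** Rank test from the supports

1. Input: factors $X,Y$.
2. By a maximum flow, find a smallest set of rows $P_0$, components $S_0$ and columns $Q_0$ meeting every path.
3. Form $B'=\sum_{s\notin S_0}x_sy_s$. Its nonzero entries lie in rows $P_0$ or columns $Q_0$.
4. Split $B'$ into one term for each row in $P_0$, and one term for what remains of each column in $Q_0$.
5. Output these terms together with $x_sy_s$ for $s\in S_0$.

The output writes $XY$ as a sum of $\nu$ terms of rank at most one. They are nonnegative if $X,Y$ are, although they need not satisfy the sparsity constraints. Applying the procedure to submatrices gives

$$\operatorname{rank}B[P,Q]\le\operatorname{rank}_+B[P,Q]\le\nu(P,Q).\tag{3}$$

## 3. THEORETICAL RESULTS

This section shows how far the inequalities (3) can be from equality at a critical point. The proofs are in the Appendix. We first state our assumption and definitions.

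**Assumption 1** (Loss). *The loss $\ell$ is real analytic on $\Omega\times\Omega$, where $\Omega\subset\mathbb R^{n\times m}$ is open. The residual $G=-\nabla_B\ell(A,B)$ has an invertible derivative with respect to $A$ at every point.*

We only consider $A,XY\in\Omega$. The least squares, Kullback–Leibler and Itakura–Saito losses satisfy the assumption, since $G_{ij}=(A_{ij}-B_{ij})/B_{ij}^{\,q}$ with $q=0,1,2$. For the last two, $\Omega$ is the set of positive matrices, and the loss is infinite if $A\in\Omega$ and $B$ has a zero entry.

**Definition 1** (Morse index). *A feasible point $Z$ is critical if the gradient of $F|_{\mathcal M_Z}$ vanishes at $Z$. Its index $\operatorname{ind}(Z)$ is the number of negative eigenvalues of the Hessian of $F|_{\mathcal M_Z}$ at $Z$.*

Every local minimizer is critical with index zero. Every point with $0\in\partial F(Z)$ is also critical, because at feasible points near $Z$ the terms $R_1,R_2$ have a fixed slope along each tangent direction of $\mathcal M_Z$.

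**Definition 2** (Almost every instance). *A statement holds for almost every instance if it holds for Lebesgue-almost every $(A,\tau)$, where $\tau$ lists the radii of the hard $\ell_1$ constraints. All other parameters are arbitrary and fixed.*

Without hard $\ell_1$ constraints, this means almost every $A$.

### 3.1. Critical points and local minimizers

**Theorem 1.** *Under Assumption 1, for almost every instance, every critical point $Z$ of (2) has the following properties.*

*(i) One can delete at most $\operatorname{ind}(Z)$ rows and columns of $B=XY$ in total, so that $\operatorname{rank}B[P,Q]=\nu(P,Q)$ for all sets $P,Q$ of remaining rows and columns.*

*(ii) For all $P\subset[n]$ and $Q\subset[m]$,*

$$\nu(P,Q)-\operatorname{ind}(Z)\le\operatorname{rank}B[P,Q]\le\operatorname{rank}_+B[P,Q]\le\nu(P,Q).$$

*In particular,*

$$\operatorname{rank}_+(XY)-\operatorname{rank}(XY)\le\operatorname{ind}(X,Y).\tag{4}$$

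The theorem does not require an exact fit, strict complementarity or uniqueness of the factors.

**Corollary 1.** *For almost every instance, the following hold at every critical point of index zero, and hence at every local minimizer.*

*(i) For all $P,Q$, we have $\operatorname{rank}B[P,Q]=\operatorname{rank}_+B[P,Q]=\nu(P,Q)$.*

*(ii) Algorithm 1 returns a nonnegative factorization of $B$ of minimum size.*

*(iii) Both factors have rank $r$ if and only if, for each $k$, the supports of any $k$ columns of $X$ cover at least $k$ rows, and the supports of any $k$ rows of $Y$ cover at least $k$ columns.*

Conversely, a critical point with $\operatorname{rank}B<\nu$ has at least $\nu-\operatorname{rank}B$ negative eigenvalues. For least squares, both diagonal blocks of the Hessian are positive semidefinite. A Newton step in a single factor therefore cannot detect this negative curvature.

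The reason behind Corollary 1 is that one factor, taken alone, is as generic as its support allows.

**Theorem 2.** *Fix a support pattern for $X$, and a null subset $\mathcal N$ of the linear space of matrices supported in it. Under Assumption 1, the following holds for almost every instance. Every critical point of index zero whose left factor has this pattern is a limit of critical points $(X',Y')$ of index zero that have the same supports and product and satisfy $X'\notin\mathcal N$.*

In particular, $X\notin\mathcal N$ if the factorization is locally unique up to scaling and $\mathcal N$ is invariant under column scaling.

### 3.2. Global minimizers

**Theorem 3.** *Let $r\le\min(n,m)$. For almost every positive $A$, every global minimizer satisfies*

$$\operatorname{rank}X=\operatorname{rank}Y=\operatorname{rank}XY=r$$

*in each of the following problems:*

*(i) problem (1) with the least squares, Kullback–Leibler or Itakura–Saito loss;*

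*(ii) least squares with $X\ge0$, $\|x_s\|_0\le\alpha_s$ for given $\alpha_s\ge1$, and $Y$ unconstrained.*

Problem (ii) is the model stated for the experiments in [6], where $R_2=0$. By continuity, any sequence converging to one of these minimizers eventually satisfies the full rank bounds of [6, Assumption 1].

With $\ell_0$ constraints on both factors, the support condition in Corollary 1(iii) can fail. For example, take least squares with $r=2$ and all budgets equal to one. The optimum keeps the two largest entries of $A$, and it has rank one when they share a row.

## 4. EXAMPLES

This section shows that (4) is sharp and that its hypotheses are needed. The loss is least squares throughout. Let

$$T=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix},\qquad w=\tfrac12(1,-1,1,-1)^\top .$$

Each row of $TT^\top$ has exactly one zero, and these zeros lie in different columns. In any nonnegative factorization of $TT^\top$, the four row supports of the left factor are therefore pairwise incomparable. A three-element set has no four such subsets, so $\operatorname{rank}_+TT^\top=4$.

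Put $X_0=T+\varepsilon\mathbf 1\mathbf 1^\top$ and $B_0=X_0X_0^\top$. The matrices of nonnegative rank at most three form a closed set [14, Proposition 3.7]. We can thus fix $\varepsilon>0$ so that all matrices near $B_0$ have nonnegative rank four. The eigenvalues of $B_0$ are $(2+4\varepsilon)^2,2,2,0$, and $B_0w=0$.

Write $X_0=B_0^{1/2}O$ with $O$ orthogonal. For $B$ of rank three, define

$$X=(BB^\top)^{1/4}O,\qquad Y=X^\dagger B.\tag{5}$$

The SVD of $B$ shows that $XY=B$ and $X^\top X=YY^\top=:D$, where the eigenvalues of $D$ are the singular values of $B$. These factors are continuous on the matrices of rank three and equal $(X_0,X_0^\top)$ at $B_0$. Hence they are positive near $B_0$.

**Example 1** (Exceptional data exist). For $A=B_0$ and $r=4$, the pair $(X_0,X_0^\top)$ is a global minimizer of (1). Its product has rank three and nonnegative rank four.

**Example 2** (Equality in (4)). Let $A$ be any matrix near $B_0+ww^\top$. Write $A=B+\sigma uv^\top$, where $B$ is the rank-three truncated SVD, $u,v$ are unit vectors and $0<\sigma<\sigma_3(B)$. The factors (5) satisfy $X^\top u=0$ and $Yv=0$, so they are critical for (1). With $a=U^\top u$ and $b=Vv$, the Hessian in the direction $(U,V)$ is

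$$\|UY+XV\|_F^2-2\sigma a^\top b\ \ge\ a^\top Da+b^\top Db-2\sigma a^\top b .$$

Let $z$ be a unit vector spanning $\ker D$. The right side is nonnegative on the hyperplane $a^\top z=0$. The left side equals $-2\sigma$ at $(U,V)=(uz^\top,zv^\top)$. Thus both sides of (4) equal one.

Now take $n=m=r=d\cdot4$, with all $\ell_0$ budgets of both factors equal to four. Let the $d$ diagonal blocks of $A$ be as above, and let its other entries be arbitrary. The block diagonal factors exhaust their budgets, so they are stationary, with index $d$. Both ranks add over diagonal blocks. Hence both sides of (4) equal $d$ on an open set of data.

**Example 3** (A ridge penalty on both factors). Add $\frac\eta2(\|X\|_F^2+\|Y\|_F^2)$ to (1), with $r=4$ and small $\eta>0$. The objective is at least $\frac12\|A-B\|_F^2+\eta\|B\|_*$. The unique minimizer $B$ of this bound is obtained by soft thresholding the singular values of $A$ at $\eta$ [18]. For all $A$ near the positive matrix $B_0+\eta(I-ww^\top)$, this $B$ has rank three and lies near $B_0$. The factors (5) attain the bound. On this open set, every global minimizer violates (4).

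Finally, a random starting point cannot replace the index condition in Corollary 1. Projected gradient methods are known to reach saddle points with positive probability [19]. For PALM, rank can be lost permanently in one iteration.

**Proposition 1.** *Let $r\ge3$, $n\ge2$ and $A\ge0$. Consider PALM for (1) with the step sizes of [6],*

$$X^+=\Big[X+\frac{(A-XY)Y^\top}{\gamma_1\|YY^\top\|_F}\Big]_+,\qquad Y^+=\Big[Y+\frac{(X^+)^\top(A-X^+Y)}{\gamma_2\|(X^+)^\top X^+\|_F}\Big]_+,$$

*where $\gamma_1,\gamma_2>1$. There is a nonempty open set of positive starting points from which $X^k$ and $Y^k$ have rank at most two for all $k\ge1$.*

## 5. CONCLUSION

For almost all data, the identified manifold determines the rank and the nonnegative rank at every local minimizer of sparse NMF. At other critical points, the Morse index bounds the deviation, and the bound is sharp. This justifies the full rank assumption at global minimizers of standard NMF, although PALM iterates can violate it on an open set of starting points. We do not obtain a quantitative lower bound on the smallest singular values of the factors.

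## 7. APPENDIX

We use Sard's theorem, the Tarski–Seidenberg theorem and two further standard facts. A semialgebraic set is a finite disjoint union of analytic submanifolds [20, Propositions 2.9.10 and 8.1.8]. An analytic function on a connected analytic manifold either vanishes identically or has a closed zero set of measure zero.

### 7.1. The family of critical points

There are finitely many choices of supports and active constraints, so we fix one. Let $E=E_X\times E_Y$ be the linear space of pairs supported in the chosen pattern, and compute $\nu$ from this pattern. Let the linear map $C:E\to\mathbb R^e$ list the column and row sums in the $e\ge0$ active $\ell_1$ constraints. From now on, $\tau\in\mathbb R^e$ lists only their radii, and $\theta=(A,\tau)$.

The identified manifold is open in $\{Z\in E:CZ=\tau\}$. On it, $F$ agrees up to a constant with

$$\ell(A,XY)+\frac\eta2\|Y\|_F^2+\langle c,Z\rangle\tag{6}$$

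for a fixed $c\in E$. We study (6) on $E$, with no sign conditions on the entries.

Define $J:E\to\mathbb R^{n\times m}$ and a symmetric operator $L_G$ on $E$ by

$$J(U,V)=UY+XV,\qquad\langle L_G(U,V),(U',V')\rangle=\eta\langle V,V'\rangle-\langle G,UV'+U'V\rangle .$$

With $G=-\nabla_B\ell(A,XY)$, the gradient of (6) is $L_GZ+c$. Thus $Z$ is critical exactly when some $\mu\in\mathbb R^e$ satisfies

$$L_GZ+C^*\mu+c=0.\tag{7}$$

Put $\Lambda=\nabla_B^2\ell$ and $\Gamma=\partial G/\partial A$. The Hessian of (6) is

$$H=J^*\Lambda J+L_G,$$

and the index is that of the form $\langle Hk,k\rangle$ on $\ker C$. The linearization of (7) in the direction $(\dot A,z,\dot\mu)$ is

$$Hz+C^*\dot\mu=J^*\Gamma\dot A.\tag{8}$$

Let $\mathcal C$ be the set of solutions $(A,Z,\mu)$ of (7) with $A,XY\in\Omega$, and let $\pi(A,Z,\mu)=(A,CZ)$.

**Lemma 1.** *There are countably many connected analytic manifolds $\mathcal U\subset\mathcal C$, called patches, whose union contains $\mathcal C\cap\pi^{-1}(\theta)$ for almost every $\theta$. At every point of a patch:*

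*(a) the map $\pi|_{\mathcal U}$ is a submersion;*

*(b) if $Ck=0$ and $Hk+C^*\zeta=0$, then $\zeta=0$ and $Jk=0$;*

*(c) the tangent space of $\mathcal U$ is the whole solution space of (8).*

*Moreover, the index is constant on each patch.*

*Proof.* By Assumption 1, the map $\Phi(A,Z,\mu)=(G,Z,\mu)$ is a local analytic diffeomorphism. For fixed $(G,\mu)$, equation (7) is affine in $Z$. The pairs $(G,\mu)$ for which it is solvable form a semialgebraic set. Partition this set into finitely many analytic submanifolds $\mathcal D$ on which $\operatorname{rank}L_G$ is constant.

On each $\mathcal D$, both $L_G^\dagger$ and $\ker L_G$ vary analytically. Hence

$$\mathcal K_{\mathcal D}=\{(G,Z,\mu):(G,\mu)\in\mathcal D,\ Z\in-L_G^\dagger(C^*\mu+c)+\ker L_G\}$$

is an analytic submanifold. The manifolds $\Phi^{-1}(\mathcal K_{\mathcal D})$ partition $\mathcal C$. In each of them, take the connected components of the set of regular points of $\pi$. These are the patches. Property (a) holds by construction, and Sard's theorem gives the covering property.

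For (b), take any tangent vector $(\dot A,z,\dot\mu)$. It satisfies (8), and pairing (8) with $k$ gives

$$-\langle\zeta,Cz\rangle=\langle Jk,\Gamma\dot A\rangle .$$

By (a), the pair $(\dot A,Cz)$ is arbitrary. Since $\Gamma$ is invertible, $\zeta=0$ and $Jk=0$.

For (c), take a solution of (8) and subtract a tangent vector with the same image under $d\pi$. The difference is $(0,k,\zeta)$, with $k,\zeta$ as in (b). Thus $\zeta=0$ and $Jk=0$, which give $L_Gk=Hk=0$. The line $(G,Z+tk,\mu)$ therefore lies in $\mathcal K_{\mathcal D}$. Since

$$d\Phi(0,k,0)=(-\Lambda Jk,k,0)=(0,k,0),$$

the difference is tangent to $\mathcal U$.

Finally, the null space of the Hessian form on $\ker C$ is $\{k\in\ker C:Hk\in\operatorname{im}C^*\}$. By (b) and (c), it is isomorphic to $\ker d(\pi|_{\mathcal U})$, whose dimension is constant. A continuous family of forms with constant nullity on a connected set has constant index. □

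**Lemma 2.** *For almost every $\theta$, any minor of $XY$ that vanishes at a point of a patch over $\theta$ vanishes on the whole patch.*

*Proof.* By Lemma 1(a), each patch is covered by countably many analytic coordinate boxes in which $\pi$ is the projection $(\theta,t)\mapsto\theta$. By Lemma 1(b), the product $XY$ does not depend on $t$ in such a box. A minor that is not identically zero on the patch is therefore a nonzero analytic function of $\theta$ in each box. Discard its zero set, for every minor, box and patch. □

### 7.2. Relations produce negative curvature

At a point of a patch, let $\mathcal Z\subset E$ be the space of $Z$-components of tangent vectors. Define

$$N_1=\mathcal Z^\perp\cap\operatorname{im}J^*,\qquad N_2=\mathcal Z^\perp\cap(E_X\times\{0\}).$$

If a polynomial in the entries of $XY$ vanishes on the patch, its gradient on $E$ lies in $N_1$. If a polynomial in the entries of $X$ vanishes on the patch, its gradient lies in $N_2$.

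**Lemma 3.** *At every point of a patch, $\dim(N_1+N_2)\le\operatorname{ind}(Z)$.*

*Proof.* Put $K=\ker J\cap\ker C$. By Lemma 1(c), $z\in\mathcal Z$ if and only if $Hz\in\operatorname{im}J^*+\operatorname{im}C^*=K^\perp$. Hence $\mathcal Z^\perp=HK$. For $a=1,2$, let $K_a=\{k\in K:Hk\in N_a\}$, so that $HK_a=N_a$.

If $k_1\in K_1$ and $k\in K$, then $\langle Hk_1,k\rangle=0$, because $Hk_1\in\operatorname{im}J^*$ and $Jk=0$.

If $k_2=(U,V)\in K_2$, then $Hk_2=L_Gk_2$ has no $Y$-component. Pairing it with $(0,V)$ gives $\langle G,UV\rangle=\eta\|V\|_F^2$. Therefore

$$\langle Hk_2,k_2\rangle=\eta\|V\|_F^2-2\langle G,UV\rangle=-\eta\|V\|_F^2\le0 .$$

These two facts show that the Hessian form is nonpositive on $K_1+K_2\subset\ker C$.

Choose a subspace $W\subset K_1+K_2$ that $H$ maps isomorphically onto $N_1+N_2$. Suppose $\dim W>\operatorname{ind}(Z)$. Diagonalize the form on $\ker C$. Then $W$ contains a vector $k\neq0$ in the span of the eigenvectors with nonnegative eigenvalues. Since $\langle Hk,k\rangle\le0$, this vector lies in the null space of the form. Lemma 1(b) gives $Hk=0$, which contradicts the choice of $W$. □

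### 7.3. Vanishing minors

Call a pair $(P,Q)$ *exceptional* for a patch $\mathcal U$ if $|P|=|Q|=\nu(P,Q)\ge1$ and $\det B[P,Q]$ vanishes on $\mathcal U$. The gradient of this determinant may vanish too. The next lemma shows that a minor of $X$ can then take its place.

**Lemma 4.** *For every exceptional pair $(P,Q)$, there is a polynomial $g$ on $E$ such that:*

*(i) $g$ is a minor of $B[P,Q]$ or of $X[P,[r]]$;*

*(ii) $g$ vanishes on $\mathcal U$, and $\nabla g$ does not vanish identically on $\mathcal U$.*

*Proof.* We may assume that $(P,Q)$ contains no smaller exceptional pair. Put $p=|P|$ and fix $p$ disjoint paths from $P$ to $Q$. Let $S$ be the set of components on these paths. If the gradient of $\det B[P,Q]$ is not identically zero on $\mathcal U$, we are done. Assume that it is identically zero.

Consider a point in the dense open subset of $\mathcal U$ where every minor of $B$ that is not identically zero on $\mathcal U$ is nonzero. Removing the two endpoints of one path leaves a pair joined by $p-1$ disjoint paths. By minimality, its minor is nonzero. Hence any $p-1$ rows of $B[P,Q]$ are independent, and so are any $p-1$ columns.

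It follows that $B[P,Q]$ has rank $p-1$, and that its left and right null vectors $a,b$ have no zero entries. Its cofactor matrix is $\kappa ab^\top$ with $\kappa\ne0$. For $s\in S$, let $j$ be the last vertex of the path through $s$. Then $Y_{sj}$ is a coordinate of $E$, and

$$0=\frac{\partial\det B[P,Q]}{\partial Y_{sj}}=\kappa\,b_j\sum_{i\in P}a_iX_{is}.$$

Thus $a^\top X[P,S]=0$. By density, $\det X[P,S]$ vanishes on $\mathcal U$.

The paths give a perfect matching in the pattern of $X[P,S]$. Among the square submatrices of $X[P,S]$ whose pattern has a perfect matching and whose determinant vanishes on $\mathcal U$, choose a smallest one. Let $g$ be its determinant. The derivative of $g$ with respect to a matched entry is, up to sign, the determinant of a smaller submatrix with a perfect matching, or $1$ if that submatrix is empty. By minimality, it does not vanish identically on $\mathcal U$. □

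**Proof of Theorem 1.** Fix a patch of index $d$. For each exceptional pair, choose $g_{P,Q}$ as in Lemma 4. By analyticity, there is a point of the patch at which all these finitely many gradients are nonzero. Each gradient lies in $N_1$ or $N_2$. By Lemma 3, their span $N$ has dimension at most $d$.

Choose $\dim N$ coordinates of $E$ such that no nonzero vector of $N$ vanishes on all of them. For a chosen coordinate $X_{is}$, delete row $i$. For a chosen coordinate $Y_{sj}$, delete column $j$.

Suppose an exceptional pair $(P,Q)$ avoids all deleted rows and columns. By Lemma 4(i), $g_{P,Q}$ involves none of the chosen coordinates. Its gradient is then a nonzero vector of $N$ that vanishes on all of them, a contradiction. Thus no exceptional pair remains.

Now take $\theta$ outside the null sets of Lemmas 1 and 2. Every critical point over $\theta$ lies in a patch, and its index is that of the patch. Make the deletions above. For remaining sets $P,Q$, the endpoints of $\nu(P,Q)$ disjoint paths form a pair that is not exceptional. By Lemma 2, its minor is nonzero at the given point. Hence $\operatorname{rank}B[P,Q]\ge\nu(P,Q)$, and Algorithm 1 gives the reverse inequality. This proves (i).

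Deleting one row or column destroys at most one of a family of disjoint paths. So (ii) follows from (i) and (3). □

**Remark.** The proof of (i) applies to every critical point of (6) on $\{Z\in E:CZ=\tau\}$, with $\nu$ computed from the pattern of $E$. The entries in the pattern may be negative or zero.

**Proof of Corollary 1.** Parts (i) and (ii) follow from Theorem 1 with index zero. Both factors have rank $r$ exactly when $\operatorname{rank}XY=r$, that is, when $\nu=r$. This means that all components can be matched to distinct rows and to distinct columns. Hall's theorem gives (iii). □

**Proof of Theorem 2.** On a patch of index zero, Lemma 3 gives $N_2=0$. Hence the map $(A,Z,\mu)\mapsto X$ is a submersion into $E_X$, and the preimage of $\mathcal N$ is null in the patch.

Apply Fubini's theorem in the boxes from the proof of Lemma 2. For almost every $\theta$, the points with $X\notin\mathcal N$ are dense in the fiber of each box over $\theta$. Along such a fiber, the product and the index are constant. Near the given feasible point, the supports and active constraints are also unchanged. □

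### 7.4. Global minimizers and PALM

**Proof of Theorem 3.** Take $A>0$ of rank $\min(n,m)$, outside the null sets above. Suppose a global minimizer has $\operatorname{rank}B<r$.

(i) By Corollary 1, $\operatorname{rank}_+B<r$, so one component is free. We use it as in [13]. For $t>0$, both $B+te_ie_j^\top$ and $tB$ are feasible products. Optimality gives $G\le0$ entrywise and $\langle G,B\rangle=0$. The entries of $G$ have the signs of those of $A-B$, so $B\ge A>0$. It follows that $G=0$ and $B=A$, contradicting $\operatorname{rank}A\ge r$.

(ii) Apply the Remark with $E_Y=\mathbb R^{r\times m}$. It gives $\nu=\operatorname{rank}B<r\le m$. A minimum cut $P_0\cup S_0\cup Q_0$ therefore misses some column. Every component has an arc to that column, so $P_0\cup S_0$ meets every arc $i\to s$.

The $r-|S_0|>|P_0|$ components outside $S_0$ are thus supported in the rows $P_0$. Their sum can be written with $|P_0|$ components whose left factors are the vectors $e_i$, $i\in P_0$. This respects the budgets and frees a component. The free component can make any one row of $B$ equal to that row of $A$. Optimality forces $B=A$, again a contradiction. □

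**Proof of Proposition 1.** Suppose $(x_s,y_s)=t_s(x_1,y_1)$ with $t_s>0$ for all $s<r$. Both updates preserve these relations, since $[\cdot]_+$ is positively homogeneous. The relations imply that both factors have rank at most two. It therefore suffices that, after one iteration, $x_s$ is a positive multiple of $e_1$ and $y_s=0$ for all $s<r$.

First take $A=0$. Let $X$ have ones in its first row and last column, and zeros elsewhere. Let $Y=v\mathbf 1^\top$, where $v$ is the positive unit vector proportional to $(\epsilon,\dots,\epsilon,1)$. Before truncation, the $X$-update is

$$X-Xvv^\top/\gamma_1 .$$

Its entries with $i\ge2$ and $s<r$ equal $-v_rv_s/\gamma_1<0$. As $\epsilon\to0$, its entries $(1,s)$ with $s<r$ tend to $1$, and those in the last column tend to $1-1/\gamma_1>0$.

Put $d=\gamma_2\|(X^+)^\top X^+\|_F$, which tends to some $d_0>0$. Before truncation, each entry in row $s<r$ of the $Y$-update is

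$$v_s-\frac{((X^+)^\top X^+v)_s}{d}\ \longrightarrow\ -\frac{1-1/\gamma_1}{d_0}<0 .$$

For a small fixed $\epsilon$, all these strict signs persist in a neighborhood of $(0,X,Y)$. This proves the claim for all sufficiently small $A$. The iteration commutes with the scaling $(A,X,Y)\mapsto(tA,tX,Y)$ for $t>0$, so the claim holds for every $A$. □
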